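\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hS}{\widehat{\mathcal S}}

\begin{document}

\title{The asymptotic price of unified grid-transfer operators with coarsening by three for the MAC scheme for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we use local Fourier analysis to determine how far the choice of grid-transfer operators can lower the two-grid convergence factor for the two-dimensional MAC scheme for the Stokes equations. The coarse-grid operator is obtained by direct discretization, and the number $\nu$ of sweeps of a fixed relaxation scheme tends to infinity. With coarsening by three, the velocity and the pressure can share the same transfer stencils \cite{He22}. We show that this unification costs a power of $\nu$. For the mass-based $\sigma$-Uzawa and inexact Braess-Sarazin schemes of \cite{He22}, the best factor over all unified transfers with uniformly bounded symbols, of any width and chosen anew for each $\nu$, is asymptotic to $C_{\rm uni}\nu^{-3/4}$. Separate stencils of size at most $5\times5$ give $C_{\rm sep}\nu^{-1}$, which is optimal among fixed symmetric stencils satisfying standard order conditions. Both constants are explicit. For odd coarsening factors $k\to\infty$ and $\lceil k^r\rceil$ sweeps with $2<r<8/3$, the two-grid factor tends to infinity with unified bilinear transfers, and to zero with divergence-preserving ones.
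\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}

We consider multigrid methods for the Stokes equations discretized by the marker and cell (MAC) scheme \cite{TOS}. Under standard coarsening, the staggered grids are not nested, and each of the three unknowns needs its own interpolation and restriction \cite{NW,HM}. Under coarsening by three, every coarse unknown sits on a fine unknown of the same type. One interpolation stencil and one restriction stencil can then serve all three unknowns. We call such a pair of grid-transfer operators \emph{unified}.

He \cite{He22} applied local Fourier analysis (LFA) to this strategy, using the mass-based relaxation schemes of \cite{He21}. The optimal smoothing factor is $\frac{17}{47}$ for Braess-Sarazin relaxation ($Q$-BSR) and distributive relaxation, and $\sqrt{17/47}$ for $\sigma$-Uzawa relaxation ($Q$-$\sigma$-Uzawa). An inexact Braess-Sarazin scheme ($Q$-IBSR) is recommended there. Two-grid factors $\rho_h(\nu)$ are computed numerically in \cite{He22} for four unified pairs and $\nu\le4$ sweeps. They depend on the pair, and they fall behind the powers of the smoothing factor as $\nu$ grows. It is natural to ask how much better other unified pairs can be, and whether anything is lost by unification.

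The known estimates in terms of $\nu$ are upper bounds in norm. Exact Braess-Sarazin relaxation has the smoothing rate $O(\nu^{-1})$ \cite{BS}. Under suitable conditions on the blocks, the rate $O(\nu^{-1/2})$ was proved by Sch\"oberl and Zulehner \cite{SZ} for approximate block factorizations, which is the form of $Q$-IBSR, and by Drzisga et al.\ \cite{DJRWZ} for inexact Uzawa relaxation. Particular transfers for the MAC scheme are compared by LFA in \cite{NW,HM}, and general conditions on the orders of transfers are given in \cite{Hemker,Brandt}. To our knowledge, the exact decay of $\rho_h(\nu)$ has not been determined, and no lower bound over all unified transfers is available.

Our main contribution is to supply both. All results are in two dimensions and use direct discretization on the coarse grid, as in \cite{He22}. They cover a class of local relaxation schemes described by three positive constants $\beta,\gamma,\delta$ (Definition \ref{def:regular}). Set
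\begin{equation}\label{eq:constants}
C_{\rm uni}=\frac1{12}\left(\frac{\beta}{\gamma}\right)^{1/4}\left(\frac{3}{2\ee(\gamma+\delta)}\right)^{3/4},
\qquad
C_{\rm sep}=\frac{1}{3\ee(\gamma+\delta)} .
\end{equation}
Suppose that $\gamma/2\le\delta\le\gamma$. This holds for $Q$-$\sigma$-Uzawa and $Q$-IBSR with the parameters of \cite{He22}. We prove the following.
\begin{itemize}
\item The infimum of $\rho_h(\nu)$ over unified pairs with uniformly bounded symbols is asymptotic to $C_{\rm uni}\nu^{-3/4}$ (Theorem \ref{thm:unified}). The four pairs of \cite{He22} already attain this, so wider stencils cannot improve even the leading constant.
\item Explicit separate stencils, none larger than $5\times5$, give $\rho_h(\nu)\sim C_{\rm sep}\nu^{-1}$. No fixed symmetric pair satisfying the order conditions of Definition \ref{def:transfer} does better (Theorem \ref{thm:separate}).
\item For an odd coarsening factor $k\to\infty$ and $\lceil k^r\rceil$ sweeps with $r>2$, unified bilinear transfers give a divergent method if $r<8/3$ and a convergent one if $r>8/3$. Divergence-preserving transfers give convergence for all $r>2$ (Theorem \ref{thm:largek}).
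\end{itemize}
For exact $Q$-BSR with optimal smoothing parameters, fixed symmetric unified pairs satisfying the same order conditions give the rate $\nu^{-1}$. The best constant is $\frac{47}{216\ee}$, one sixth of that of the pair selected in \cite{He22} (Theorem \ref{thm:BSR}). These statements are asymptotic, and they do not rank the transfers for small $\nu$.

Two ideas come from earlier work. Comparing the truncation errors of the fine and coarse operators on smooth modes is a classical way to assess a coarse-grid correction; see \cite{Yavneh}. The importance of mapping divergence-free coarse fields to divergence-free fine fields is known from nearly incompressible problems \cite{Schoeberl}, and the velocity interpolation in our construction is that of the lowest-order Raviart-Thomas element \cite{RT}.

Section \ref{sec:disc} describes the discretization and the multigrid components. Section \ref{sec:lfa} contains the theorems and their proofs. Section \ref{sec:values} evaluates the constants, and Section \ref{sec:concl} concludes. An inequality for cubic polynomials is proved in the Appendix.

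%=====================================================================
\section{Discretization}\label{sec:disc}

We discretize
\[
-\Delta\boldsymbol u+\nabla p=\boldsymbol f,\qquad \nabla\cdot\boldsymbol u=0,\qquad \boldsymbol u=(u,v)^T,
\]
on an infinite uniform mesh. LFA convergence factors do not depend on the mesh size, so we take $h=1$. The unknowns $u$, $v$ and $p$ are placed on $\mathbb Z^2+(\frac12,0)$, $\mathbb Z^2+(0,\frac12)$ and $\mathbb Z^2$. The MAC operator and its symbol on the modes $\ee^{i\bt\cdot\boldsymbol x}$ are
\begin{equation}\label{eq:L}
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
\widetilde{\mathcal L}=\begin{pmatrix}|s|^2I&is\\-is^T&0\end{pmatrix},\qquad
s=\begin{pmatrix}2\sin(\theta_1/2)\\2\sin(\theta_2/2)\end{pmatrix}.
\end{equation}
Throughout, we write $\bt=t(\cos\varphi,\sin\varphi)$ with $t=|\bt|$.

The coarse grids are the fine grids dilated by an odd integer $k$. Except in Section \ref{sec:largek}, $k=3$. Direct discretization gives the symbol $\widetilde{\mathcal L}_H$, obtained from \eqref{eq:L} by replacing $s$ with
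\[
s_H=\frac{s(k\bt)}{k}=\begin{pmatrix}\chi_1s_1\\ \chi_2s_2\end{pmatrix},\qquad
\chi_j=\frac{\sin(k\theta_j/2)}{k\sin(\theta_j/2)} .
\]
For $k=3$, we have $\chi_j=(1+2\cos\theta_j)/3=1-\theta_j^2/3+O(t^4)$.

The grid-transfer operators act on each unknown separately. Interpolation extends a coarse function by zero, multiplies it by $k^2$, and applies a finite real stencil. Restriction applies a finite real stencil and then injects. We denote the symbols of these stencils by
\[
\widetilde P=\diag(P_u,P_v,P_p),\qquad \widetilde R=\diag(R_u,R_v,R_p).
\]

\begin{definition}\label{def:transfer}
The pair $(P,R)$ is \emph{unified} if $\widetilde P=P_0I$ and $\widetilde R=R_0I$ for scalar symbols $P_0,R_0$. We then write $c=P_0R_0$. For $N\ge1$, let $\mathcal U_N$ be the set of unified pairs with $|c(\bt)|\le N$ for all $\bt$.

A pair, unified or not, is \emph{admissible} if it does not depend on $\nu$ and the following hold.
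\begin{enumerate}
\item[(a)] All six symbols are even in $\theta_1$ and in $\theta_2$. Exchanging $\theta_1$ and $\theta_2$ exchanges $P_u$ with $P_v$ and $R_u$ with $R_v$, and fixes $P_p$ and $R_p$.
\item[(b)] All six symbols equal $1$ at $\bt=0$.
\item[(c)] At the eight nonzero points of $\{0,\pm\frac{2\pi}3\}^2$, all six symbols vanish. Alternatively, the pair is unified and $c$ vanishes to second order at these points.
\end{enumerate}
\end{definition}

Conditions (b) and (c) are order conditions of the usual kind \cite{Hemker,Brandt}. The bilinear interpolation $P_{25}$ of \cite{He22} has $P_0=\chi_1^2\chi_2^2$. The restrictions $R_1$, $R_9$, $R_{9b}$ and $P_{25}^T/9$ used with it have
\[
R_0=1,\qquad \chi_1\chi_2,\qquad \cos^2\tfrac{\theta_1}{2}\cos^2\tfrac{\theta_2}{2},\qquad \chi_1^2\chi_2^2,
\]
respectively. All four pairs are admissible and belong to $\mathcal U_1$.

Next, consider a relaxation scheme with error operator $\mathcal S=I-\mathcal N\mathcal L$, where $\mathcal N$ is a $3\times3$ block of finite real stencils. Assume that $\mathcal N$ commutes with the symmetries of the square, which act on $\boldsymbol u$ as on a vector field. Then each entry of its symbol has a definite parity in $\theta_1$ and $\theta_2$. The velocity-pressure entries are imaginary, the others are real, and
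\begin{equation}\label{eq:N}
\widetilde{\mathcal N}=\begin{pmatrix}\gamma I+O(t^2)& i\mu_1\bt+O(t^3)\\ -i\mu_2\bt^T+O(t^3)&-\beta+O(t^2)\end{pmatrix}
\end{equation}
with real constants $\beta,\gamma,\mu_1,\mu_2$. We put $\delta=\frac12(\gamma+\mu_1+\mu_2-\beta\gamma)$.

\begin{definition}\label{def:regular}
Such a scheme is \emph{regular} if $\beta,\gamma,\delta>0$ and the spectral radius satisfies $\rho(\widetilde{\mathcal S}(\bt))<1$ for all $\bt\in[-\pi,\pi]^2\setminus\{0\}$.
\end{definition}

Let $Q$ be the mass stencil, with $\widetilde Q=(2+\cos\theta_1)(2+\cos\theta_2)/9$, applied to each velocity component. The schemes $Q$-$\sigma$-Uzawa and $Q$-IBSR, with the parameters used in \cite{He22}, correspond to
\begin{equation}\label{eq:schemes}
\mathcal N_U=\begin{pmatrix}\gamma Q&0\\ \beta\gamma BQ&-\beta I\end{pmatrix},\qquad
\mathcal N_I=\begin{pmatrix}\gamma Q-\beta\gamma^2QB^TBQ&\beta\gamma QB^T\\ \beta\gamma BQ&-\beta I\end{pmatrix},
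\qquad \gamma=\frac{36}{47}.
\end{equation}
For $Q$-$\sigma$-Uzawa, $\beta=\sigma=\frac{15}{32}$ and $\delta=\gamma/2$. For $Q$-IBSR, one Jacobi sweep with weight $0.9$ is applied to $BQB^T$, whose diagonal is $\frac43$. Hence $\beta\gamma=\frac{27}{40}$, $\beta=\frac{141}{160}$ and $\delta=\gamma(1+\beta)/2$. In both cases $\gamma/2\le\delta\le\gamma$. Regularity is checked in Lemma \ref{lem:regular}. Distributive relaxation has $\beta=0$ and is not treated here.

%=====================================================================
\section{Local Fourier analysis}\label{sec:lfa}

The low frequencies are $T^{\rm L}=[-\frac\pi k,\frac\pi k)^2$. For $\bt\in T^{\rm L}$, we use the harmonics $\bt^\alpha=\bt+4\pi\alpha/k$ with $\alpha\in\{0,\dots,k-1\}^2$. Since $k$ is odd, these are the usual harmonics modulo $2\pi$. The corresponding modes coincide on all three coarse grids, so no sign factors appear in the symbols. We call $\alpha=0$ the low harmonic.

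\begin{definition}
Let $\widetilde{\mathbb E}_\nu(\bt)$ be the matrix of order $3k^2$ whose $(\alpha,\alpha')$ block is
\[
\widetilde{\mathcal S}(\bt^\alpha)^\nu\left(I_{\alpha\alpha'}-\widetilde P(\bt^\alpha)\,\widetilde{\mathcal L}_H(\bt)^{-1}\,\widetilde R(\bt^{\alpha'})\,\widetilde{\mathcal L}(\bt^{\alpha'})\right),
\]
where $I_{\alpha\alpha'}$ is the corresponding block of the identity. The two-grid LFA convergence factor is
\[
\rho_h(\nu)=\sup_{\bt\in T^{\rm L}\setminus\{0\}}\rho\big(\widetilde{\mathbb E}_\nu(\bt)\big).
\]
\end{definition}

Splitting the $\nu$ sweeps into pre- and postsmoothing does not change $\rho_h(\nu)$. Below, $\|\cdot\|$ is the spectral norm, $E_{ij}$ are the $3\times3$ matrix units, and $C$ denotes constants independent of $\nu$ and $\bt$.

\subsection{Reduction to the low harmonic}

We change variables on each harmonic. Let
\[
W=\begin{pmatrix}-s_2&s_1&0\\ s_1&s_2&0\\0&0&i\end{pmatrix},\qquad
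\Lambda=\begin{pmatrix}1&0&0\\0&1&1\\0&1&0\end{pmatrix},\qquad\text{so that}\quad \widetilde{\mathcal L}=W^*\Lambda W .
\]
Up to constant factors, $W$ maps $(u,v,p)$ to vorticity, divergence and pressure. Define $W_H$ in the same way from $s_H$, and put
\[
\hS=W\widetilde{\mathcal S}W^{-1}=I-W\widetilde{\mathcal N}W^*\Lambda,\qquad X=W\widetilde PW_H^{-1},\qquad Y=W_H^{-*}\widetilde RW^* .
\]
The nonzero entries of $X$ are $X_{33}=P_p$ and
\begin{equation}\label{eq:X}
\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}
=\frac1{|s_H|^2}\begin{pmatrix}s_2^2\chi_2P_u+s_1^2\chi_1P_v& s_1s_2(\chi_2P_v-\chi_1P_u)\\ s_1s_2(\chi_1P_v-\chi_2P_u)& s_1^2\chi_1P_u+s_2^2\chi_2P_v\end{pmatrix}.
\end{equation}
The matrix $Y^T$ is given by the same formulas with $R$ in place of $P$. Thus $\widetilde{\mathbb E}_\nu$ is similar to $\diag\big(\hS(\bt^\alpha)^\nu\big)\,\mathbb K$, where
\begin{equation}\label{eq:K}
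\mathbb K_{\alpha\alpha'}=I_{\alpha\alpha'}-X\Lambda^{-1}Y\Lambda
=I_{\alpha\alpha'}-\begin{pmatrix}
X_{11}Y_{11}&X_{11}Y_{12}+X_{12}Y_{33}&X_{11}Y_{12}\\
X_{21}Y_{11}&X_{21}Y_{12}+X_{22}Y_{33}&X_{21}Y_{12}\\
X_{33}Y_{21}&X_{33}(Y_{22}-Y_{33})&X_{33}Y_{22}\end{pmatrix},
\end{equation}
with $X$ evaluated at $\bt^\alpha$ and $Y$ at $\bt^{\alpha'}$. For the low harmonic, we write
\[
K=\mathbb K_{00},\qquad F_\nu=\hS(\bt)^\nu K .
\]

We first examine the relaxation.

\begin{lemma}\label{lem:regular}
The two schemes in \eqref{eq:schemes} are regular.
\end{lemma}

\begin{proof}
Let $m=\widetilde Q|s|^2=\frac29(2+\cos\theta_1)(2+\cos\theta_2)(2-\cos\theta_1-\cos\theta_2)$. The three factors have sum $6$, so $0<m\le\frac{16}9$ for $\bt\in[-\pi,\pi]^2\setminus\{0\}$. Put $f_1=1-\gamma m\in[-\frac{17}{47},1)$ and $f_2=1-\beta\gamma m<1$. Then $\hS=\diag(f_1,T)$, where $T$ is
\[
T_U=\begin{pmatrix}f_1&-\gamma m\\ \beta f_1&f_2\end{pmatrix}\qquad\text{or}\qquad
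T_I=\begin{pmatrix}f_1f_2&-\gamma mf_2\\ \beta f_1&f_2\end{pmatrix}.
\]
The determinants are $f_1$ and $f_1f_2$. A real $2\times2$ matrix has spectral radius below $1$ if $|\det|<1$ and $1+\det\pm\operatorname{tr}>0$. In both cases $1+\det-\operatorname{tr}=1-f_2>0$. For $T_U$, we have $f_2\ge\frac{17}{47}$ and $1+\det+\operatorname{tr}=1+2f_1+f_2>0$. For $T_I$, we have $f_2\ge-\frac15$ and $0<1+2f_1<3$, so $1+\det+\operatorname{tr}=1+f_2(1+2f_1)>0$.
\end{proof}

On smooth modes, a regular scheme acts as a slow, damped rotation between divergence and pressure. To see this, we rescale with
\[
\zeta=\left(\frac{\gamma t^2}{\beta}\right)^{1/4},\qquad D_1=\diag(1,\zeta^{-1},\zeta),\qquad D_2=\diag(1,\zeta^{-2},1).
\]
Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\operatorname{Rot}(\vartheta)=I\cos\vartheta+J\sin\vartheta$. In the rest of this section, $x=\nu t^2$.

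\begin{lemma}\label{lem:powers}
For a regular scheme, there are $t_0,\varepsilon>0$ and a continuous function $\psi(\bt)=\sqrt{\beta\gamma}\,t+O(t^2)$ such that, for $0<t\le t_0$, $\nu\ge1$ and $D\in\{D_1,D_2\}$,
\begin{equation}\label{eq:powers}
D\hS^\nu D^{-1}=\diag\big(\ee^{-\gamma x},\,\ee^{-\delta x}\operatorname{Rot}(\nu\psi)\big)+O(t\ee^{-\varepsilon x}).
\end{equation}
Moreover, $\varepsilon\le\min\{\gamma,\delta\}$ and
\begin{equation}\label{eq:crude}
\|\hS^\nu\|\le C\nu\,\ee^{-\varepsilon\nu t^2}\qquad\text{for all }\bt\in[-\pi,\pi]^2\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\hS$ is real. From \eqref{eq:N} and $s=\bt+O(t^3)$,
\[
\hS=\begin{pmatrix}1-\gamma t^2&0&0\\0&1-(\gamma+\mu_1)t^2&-\gamma t^2\\0&\beta+O(t^2)&1-\mu_2t^2\end{pmatrix}+O(t^4).
\]
Hence $D\hS D^{-1}=\diag(\hS_{11},T)+\Delta$, where
\[
\|\Delta\|=O(t^3),\qquad T=I+\sqrt{\beta\gamma}\,tJ+O(t^2),\qquad \det T=1-2\delta t^2+O(t^4).
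\]
For small $t$, the eigenvalues of $T$ are $\varrho\,\ee^{\pm i\psi}$, with $\varrho=1-\delta t^2+O(t^4)$ and $\psi$ as stated. Write $T=\varrho(I\cos\psi+J'\sin\psi)$. Then $J'^2=-I$ and $J'=J+O(t)$, so
\[
T^\nu=\varrho^\nu(I\cos\nu\psi+J'\sin\nu\psi).
\]
Since $\varrho^\nu=\ee^{-\delta x+O(xt^2)}$ and $\hS_{11}^\nu=\ee^{-\gamma x+O(xt^2)}$, the block diagonal part satisfies \eqref{eq:powers}. For small $\varepsilon$ and $t_0$, its $j$th power has norm at most $C\ee^{-3\varepsilon jt^2}$. Expanding the $\nu$th power of the sum, we find that the terms containing $\Delta$ contribute at most
\[
C\left((\ee^{-3\varepsilon t^2}+C\|\Delta\|)^\nu-\ee^{-3\varepsilon x}\right)\le C\nu t^3\ee^{-2\varepsilon x}=O(t\ee^{-\varepsilon x}).
\]
This proves \eqref{eq:powers}.

For $1/\nu\le t\le t_0$, \eqref{eq:crude} follows from $\|D\|\|D^{-1}\|\le C/t$. For $t\le1/\nu$, conjugation by $\diag(1,\nu^{1/2},\nu^{-1/2})$ turns $\hS$ into $I+O(1/\nu)$, which again gives \eqref{eq:crude}. For $t\ge t_0$, the powers decay at a uniform exponential rate by compactness, and we decrease $\varepsilon$ if necessary.
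\end{proof}

The phase $\nu\psi$ can be prescribed. Indeed, fix $x_*>0$ and a ray $\varphi=\text{const}$. On an interval of length $C/\nu$ starting at $t=\sqrt{x_*/\nu}$, with $C$ large enough, $\nu\psi$ changes by more than $2\pi$. So, for any $\vartheta$ and all large $\nu$, there is $\bt_\nu$ on this ray such that
\begin{equation}\label{eq:phase}
\nu|\bt_\nu|^2\to x_*,\qquad \nu\psi(\bt_\nu)\equiv\vartheta\pmod{2\pi}.
\end{equation}

To discard the high harmonics, we use an elementary perturbation bound that does not depend on the order of the matrix.

\begin{lemma}\label{lem:perturb}
Let $E$ be a square matrix with $\|E\|\le M$, and let $F$ be its leading $n\times n$ block, $n\le3$. If the rows after the $n$th form a matrix of norm at most $\epsilon$, then $|\rho(E)-\rho(F)|\le13M^{3/4}\epsilon^{1/4}$.
\end{lemma}

\begin{proof}
Obtain $E_\tau$ by multiplying those rows by $\tau\in[0,1]$, so that $\|E_\tau\|\le M$. Let $\Sigma$ consist of $0$ and the eigenvalues of $F$. Suppose that $|z|\le M$ and that $z$ has distance $d>0$ from $\Sigma$. Then $d\le M$ and
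\[
\|(z-F)^{-1}\|\le\frac{\|z-F\|^{n-1}}{|\det(z-F)|}\le\frac{4M^2}{d^3}.
\]
Since $E_0$ is block triangular, $\|(z-E_0)^{-1}\|\le 4M^2/d^3+4M^3/d^4+1/d\le9M^3/d^4$. Therefore all eigenvalues of all $E_\tau$ lie within $d_0=(9M^3\epsilon)^{1/4}$ of $\Sigma$. They move continuously with $\tau$ inside at most four discs of radius $d_0$. Hence $\rho(F)-7d_0\le\rho(E)\le\rho(F)+d_0$.
\end{proof}

\begin{corollary}\label{cor:reduce}
Consider a regular scheme and $k=3$. For an admissible pair, $\rho(\widetilde{\mathbb E}_\nu)-\rho(F_\nu)$ is exponentially small in $\nu$, uniformly on $T^{\rm L}\setminus\{0\}$. On the set $t\ge1/\nu$, the same holds uniformly over $\mathcal U_N$.
\end{corollary}

\begin{proof}
For a unified pair and large $|z|$, the identity $\det(I+UV)=\det(I+VU)$ gives
\[
\det(z-\widetilde{\mathbb E}_\nu)=\prod_\alpha\det(z-\widetilde{\mathcal S}_\alpha^\nu)\cdot
\det\Big(I+\widetilde{\mathcal L}_H^{-1}\sum_\alpha c_\alpha\widetilde{\mathcal L}_\alpha(z-\widetilde{\mathcal S}_\alpha^\nu)^{-1}\widetilde{\mathcal S}_\alpha^\nu\Big),
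\]
where the subscript denotes evaluation at $\bt^\alpha$. The spectrum thus depends only on $c$, and we may replace both $P_0$ and $R_0$ by a pointwise square root of $c$.

The velocity block of $X$ has norm at most $\|\widetilde P\|\,|s|/|s_H|$, and similarly for $Y$. On the low harmonic, $|s|/|s_H|\le\pi/2$. On the others, $|s|/|s_H|\le C/t$, and condition (c) gives $\widetilde P,\widetilde R=O(t)$. Hence $\|\mathbb K\|\le C$ for an admissible pair. For a pair in $\mathcal U_N$ and $t\ge1/\nu$, we get $\|\mathbb K\|\le CN\nu^2$.

The high harmonics have distance at least $\pi/k$ from $2\pi\mathbb Z^2$. A shift by $2\pi\mathbb Z^2$ only conjugates $\hS$ by a diagonal matrix of signs. The result now follows from \eqref{eq:crude} and Lemma \ref{lem:perturb}.
\end{proof}

It remains to expand $K$. Under conditions (a) and (b), write
\[
P_u=1+\ell_1\theta_1^2+\ell_2\theta_2^2+O(t^4),\qquad \lambda_P=3(\ell_2-\ell_1),
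\]
and define $\lambda_R$ from $R_u$ in the same way. Let $\xi=\frac{t^2}{12}\cos4\varphi$ and $\eta=\frac{t^2}{12}\sin4\varphi$. Using $\cos^4\varphi+\sin^4\varphi=\frac14(3+\cos4\varphi)$ in \eqref{eq:X}, we obtain, up to $O(t^4)$,
\begin{equation}\label{eq:Xexp}
\begin{aligned}
X_{11}&=1+\tfrac14(1+\ell_1+3\ell_2)t^2+(1+\lambda_P)\xi,&\qquad X_{12}&=(\lambda_P+1)\eta,\\
X_{22}&=1+\tfrac14(1+3\ell_1+\ell_2)t^2+(1-\lambda_P)\xi,& X_{21}&=(\lambda_P-1)\eta .
\end{aligned}
\end{equation}
Then \eqref{eq:K} gives, with constants $g_1,g_2,g_3$ that depend on the pair,
\begin{equation}\label{eq:Kexp}
K=\begin{pmatrix}
g_1t^2-(2+\lambda_P+\lambda_R)\xi&O(t^2)&(1-\lambda_R)\eta\\
(1-\lambda_P)\eta&g_2t^2-(1-\lambda_P)\xi&0\\
-(1+\lambda_R)\eta&O(t^2)&g_3t^2-(1-\lambda_R)\xi
\end{pmatrix}+O(t^4).
\end{equation}
If the interpolation maps divergence-free fields to divergence-free fields, then $X_{21}=0$ and $\lambda_P=1$. In contrast, an admissible unified pair has $\lambda_P=\lambda_R=0$ by (a).

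\subsection{Unified grid-transfer operators}

\begin{theorem}\label{thm:threequarters}
For a regular relaxation scheme and an admissible pair,
\[
\lim_{\nu\to\infty}\nu^{3/4}\rho_h(\nu)=\big|(1-\lambda_P)(1-\lambda_R)\big|^{1/2}\,C_{\rm uni}.
\]
In particular, the limit is $C_{\rm uni}$ for every admissible unified pair.
\end{theorem}

We first explain where the exponent comes from. One coarse-grid correction turns a smooth pressure error into a vorticity error of relative size $t^2$, through $K_{13}$. The next one turns this into a divergence error of size $t^4$, through $K_{21}$. Relaxation rotates the divergence back into pressure and amplifies it by $1/t$. The gain over two cycles is of order $t^3$, and the modes that survive $\nu$ sweeps have $t\lesssim\nu^{-1/2}$.

\begin{proof}
By Corollary \ref{cor:reduce} and \eqref{eq:crude}, it suffices to consider $F_\nu$ for $t\le t_0$. From \eqref{eq:Kexp},
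\begin{equation}\label{eq:scaledK}
D_1KD_1^{-1}=\frac{\eta}{\zeta}\big((1-\lambda_R)E_{13}+(1-\lambda_P)E_{21}\big)+O(t^2).
\end{equation}
Let
\[
a=\ee^{-\gamma x},\qquad b=\ee^{-\delta x},\qquad \kappa=\nu^{3/4}\frac{\eta}{\zeta}=\frac1{12}\left(\frac\beta\gamma\right)^{1/4}x^{3/4}\sin4\varphi .
\]
Since $\nu^{3/4}t^2\ee^{-\varepsilon x}=O(\nu^{-1/4})$, multiplying \eqref{eq:powers} by \eqref{eq:scaledK} gives, uniformly for $t\le t_0$,
\[
\nu^{3/4}D_1F_\nu D_1^{-1}=\kappa\begin{pmatrix}0&0&a(1-\lambda_R)\\ b(1-\lambda_P)\cos\nu\psi&0&0\\ b(1-\lambda_P)\sin\nu\psi&0&0\end{pmatrix}+O(\nu^{-1/4}).
\]
The leading term is bounded, and its spectral radius is
\[
\frac{|(1-\lambda_P)(1-\lambda_R)|^{1/2}}{12}\left(\frac\beta\gamma\right)^{1/4}x^{3/4}\ee^{-(\gamma+\delta)x/2}\,|\sin4\varphi|\,|\sin\nu\psi|^{1/2}.
\]
The function $x^{3/4}\ee^{-(\gamma+\delta)x/2}$ is largest at $x_*=\frac{3}{2(\gamma+\delta)}$, so this expression never exceeds the claimed limit. It tends to that limit along the frequencies \eqref{eq:phase} with this $x_*$, $\varphi=\pi/8$ and $\vartheta=\pi/2$. The spectral radius is uniformly continuous on bounded sets of matrices, and the theorem follows.
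\end{proof}

One might hope to remove this term with wide stencils tuned to $\nu$, since the symbol $c$ could then follow the oscillation of $\nu\psi$. The next theorem rules this out. It assumes no symmetry, no order condition and no bound on the width of the transfers.

\begin{theorem}\label{thm:unified}
Fix a regular relaxation scheme and $N\ge1$, and let $\rho_{\rm opt}(\nu)$ be the infimum of $\rho_h(\nu)$ over $\mathcal U_N$. Then
\[
\tfrac25\,C_{\rm uni}\le\liminf_{\nu\to\infty}\nu^{3/4}\rho_{\rm opt}(\nu)\le\limsup_{\nu\to\infty}\nu^{3/4}\rho_{\rm opt}(\nu)\le C_{\rm uni}.
\]
If $\gamma/2\le\delta\le\gamma$, and in particular for the two schemes in \eqref{eq:schemes}, then
\[
\lim_{\nu\to\infty}\nu^{3/4}\rho_{\rm opt}(\nu)=C_{\rm uni}.
\]
\end{theorem}

The exact constant relies on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:cubic}
Let $0<a\le b\le\sqrt{\ee}\,a$ and $d,w\in\mathbb C$. Then the polynomial
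\begin{equation}\label{eq:cubic}
(z-ad)(z^2+b^2d^2)-wz
\end{equation}
has a root with $|z|^2\ge|w|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:unified}]
The upper bound is Theorem \ref{thm:threequarters} for $(P_{25},P_{25}^T/9)$.

For the lower bound, take an arbitrary pair in $\mathcal U_N$ for each $\nu$. Use the frequencies $\bt_\nu$ from the end of the previous proof, and let $a,b,\kappa$ now denote the values at $x=x_*$ and $\varphi=\pi/8$. Then
\[
w:=ab\kappa^2=C_{\rm uni}^2,\qquad \frac ba=\exp\frac{3(\gamma-\delta)}{2(\gamma+\delta)}<\ee^{3/2}.
\]
Let $c_\nu$ be the value at $\bt_\nu$ of the symbol $c$ of the $\nu$th pair, and put $d_\nu=\nu^{3/4}(1-c_\nu)$. We have $K=(1-c_\nu)I+c_\nu K_0$, where $K_0$ corresponds to $\widetilde P=\widetilde R=I$. Formula \eqref{eq:scaledK} uses only (a) and (b), so it holds for $K_0$ with $\lambda_P=\lambda_R=0$. Since $|c_\nu|\le N$,
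\[
\nu^{3/4}D_1F_\nu D_1^{-1}=\big(\diag(a,bJ)+o(1)\big)\big(d_\nu I+c_\nu\kappa(E_{13}+E_{21})+o(1)\big).
\]
Every subsequence has a further subsequence that falls under one of two cases.

Case 1: $|d_\nu|\to\infty$. After division by $d_\nu$, the matrix tends to the invertible matrix $\diag(a,bJ)$. Hence $\nu^{3/4}\rho(F_\nu)\to\infty$.

Case 2: $d_\nu\to d\in\mathbb C$. Then $c_\nu\to1$, and the matrix tends to
\[
G=\begin{pmatrix}ad&0&a\kappa\\0&0&-bd\\ b\kappa&bd&0\end{pmatrix},
\]
whose characteristic polynomial is \eqref{eq:cubic}. Vieta's formulas give $ab^2|d|^3\le\rho(G)^3$ and $|b^2d^2-w|\le3\rho(G)^2$. Therefore
\[
w\le\big(3+(b/a)^{2/3}\big)\rho(G)^2\le(3+\ee)\rho(G)^2,
\]
which yields $\rho(G)\ge\frac25C_{\rm uni}$. If $\gamma/2\le\delta\le\gamma$, then $1\le b/a\le\sqrt{\ee}$, and Lemma \ref{lem:cubic} gives $\rho(G)\ge C_{\rm uni}$.

Corollary \ref{cor:reduce} transfers these bounds from $F_\nu$ to $\widetilde{\mathbb E}_\nu$.
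\end{proof}

\subsection{Separate grid-transfer operators}

By Theorem \ref{thm:threequarters}, a faster decay with an admissible pair requires $\lambda_P=1$ or $\lambda_R=1$. Let $\tau=\delta/(\gamma+\delta)$, and consider
\begin{equation}\label{eq:optimal}
\begin{aligned}
P_u&=\chi_1^2\chi_2,&\qquad R_u&=\chi_1\chi_2\left(1+\tau s_1^2+\tfrac{1-\tau}{3}s_2^2\right),\\
P_v&=\chi_1\chi_2^2,& R_v&=\chi_1\chi_2\left(1+\tfrac{1-\tau}{3}s_1^2+\tau s_2^2\right),\\
P_p&=\chi_1\chi_2\left(1+\tfrac{1-2\tau}{3}|s|^2\right),& R_p&=\chi_1\chi_2\left(1+\tfrac23|s|^2\right).
\end{aligned}
\end{equation}
Here $\chi_1\chi_2$ is the symbol of the $3\times3$ average, and $s_j^2$ is that of $[-1\;\;2\;\;{-1}]$ in direction $j$. Thus the pair is admissible, and each stencil fits in the $5\times5$ square occupied by $P_{25}$. Each velocity component is interpolated linearly in its own direction and by a constant in the other.

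\begin{theorem}\label{thm:separate}
For a regular relaxation scheme, every admissible pair satisfies
\[
\liminf_{\nu\to\infty}\nu\rho_h(\nu)\ge C_{\rm sep}.
\]
The pair \eqref{eq:optimal} gives $\rho_h(\nu)=O(1/\nu)$. If $\delta\le\gamma$, it gives $\lim_{\nu\to\infty}\nu\rho_h(\nu)=C_{\rm sep}$.
\end{theorem}

\begin{proof}
Let $\underline\rho=\liminf\nu\rho_h(\nu)$. If neither $\lambda_P$ nor $\lambda_R$ equals $1$, then $\underline\rho=\infty$ by Theorem \ref{thm:threequarters}. So assume that one of them equals $1$, and call the other $\lambda$.

On the rays $\varphi=0$ and $\varphi=\pi/4$, the matrices $X$ and $Y$ are diagonal, by \eqref{eq:X} and (a). The only off-diagonal entry of $K$ is then $K_{32}$, and $D_1KD_1^{-1}=t^2\diag(k_1,k_2,k_3)+O(t^3)$ with constants $k_j$ depending on the ray. Along the frequencies \eqref{eq:phase} with $\vartheta=0$,
\begin{equation}\label{eq:rays}
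\nu D_1F_\nu D_1^{-1}\to x_*\diag\big(k_1\ee^{-\gamma x_*},\,k_2\ee^{-\delta x_*},\,k_3\ee^{-\delta x_*}\big).
\end{equation}
On the two rays, $\xi=\pm t^2/12$. By \eqref{eq:Kexp}, whatever the $g_j$ are, $|k_1|\ge|3+\lambda|/12$ on at least one ray. Likewise, $\max\{|k_2|,|k_3|\}\ge|1-\lambda|/12$ on at least one ray. Taking $x_*=1/\gamma$ and $x_*=1/\delta$, respectively, and using Corollary \ref{cor:reduce}, we get
\[
12\ee\gamma\,\underline\rho\ge|3+\lambda|,\qquad 12\ee\delta\,\underline\rho\ge|1-\lambda| .
\]
Adding these gives $12\ee(\gamma+\delta)\underline\rho\ge4$, which is the lower bound.

Now consider \eqref{eq:optimal}. The coefficients $(\ell_1,\ell_2)$ are $(-\frac23,-\frac13)$ for $P_u$ and $(\tau-\frac13,-\frac\tau3)$ for $R_u$. Hence $\lambda_P=1$ and $\lambda_R=1-4\tau$. By \eqref{eq:Xexp}, the isotropic terms of order $t^2$ have the coefficients
\[
-\tfrac16,\ -\tfrac13,\ -\tfrac{2\tau}3\quad\text{in }X_{11},X_{22},X_{33},
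\qquad
\tfrac16,\ \tfrac13,\ \tfrac{2\tau}3\quad\text{in }Y_{11},Y_{33},Y_{22}.
\]
They cancel in \eqref{eq:K}, so $g_1=g_2=g_3=0$. Also $X_{21}=0$ identically, so $K_{21}=K_{23}=0$. Using the scaling $D_2$, we obtain, uniformly for $t\le t_0$,
\[
\nu D_2F_\nu D_2^{-1}=\frac x3\diag\big(\ee^{-\gamma x},\ee^{-\delta x}\operatorname{Rot}(\nu\psi)\big)
\begin{pmatrix}-(1-\tau)\cos4\varphi&0&\tau\sin4\varphi\\0&0&0\\-\frac{1-2\tau}{2}\sin4\varphi&0&-\tau\cos4\varphi\end{pmatrix}+O(\nu^{-1/2}).
\]
The leading term is bounded, so $\rho_h(\nu)=O(1/\nu)$.

Let $\delta\le\gamma$. Then $\tau\le\frac12$, and $j=\big(\frac{1-2\tau}{2(1-\tau)}\big)^{1/2}$ lies in $[0,1]$. The second column of the leading term vanishes. Its submatrix in rows and columns $1,3$ has the same trace and determinant as
\[
\begin{pmatrix}\frac{1-\tau}{3}x\ee^{-\gamma x}&0\\0&\frac\tau3x\ee^{-\delta x}\cos\nu\psi\end{pmatrix}
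\begin{pmatrix}-\cos4\varphi&j\sin4\varphi\\-j\sin4\varphi&-\cos4\varphi\end{pmatrix}.
\]
The second factor has norm at most $1$. The first has norm at most $\max\{\frac{1-\tau}{3\ee\gamma},\frac{\tau}{3\ee\delta}\}=C_{\rm sep}$. Hence $\limsup\nu\rho_h(\nu)\le C_{\rm sep}$.
\end{proof}

\subsection{Exact Braess-Sarazin relaxation}

Exact $Q$-BSR uses
\[
\mathcal N=\omega_B\begin{pmatrix}\alpha_BQ^{-1}&B^T\\B&0\end{pmatrix}^{-1},
\]
which is not a finite stencil. It damps the divergence at a rate independent of the frequency, so the mechanism behind Theorem \ref{thm:threequarters} is absent.

\begin{theorem}\label{thm:BSR}
Let $0<\omega_B<2$ and $0<\gamma:=\omega_B/\alpha_B<\frac98$. For an admissible unified pair with $c=1-qt^2+O(t^4)$, exact $Q$-BSR satisfies
\[
\lim_{\nu\to\infty}\nu\rho_h(\nu)=\frac1{\ee\gamma}\left(\Big|q-\frac12\Big|+\frac16\right).
\]
The minimum over these pairs is $\frac1{6\ee\gamma}$. It is attained by $P_{25}$ with the five-point restriction $R_0=1+|s|^2/6$.
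\end{theorem}

\begin{proof}
With $m=t^2+O(t^4)$ as in Lemma \ref{lem:regular}, we have $|1-\gamma m|<1$ and
\[
\hS=\begin{pmatrix}1-\gamma m&0&0\\0&1-\omega_B&0\\0&\omega_B(\alpha_B/m-1)&1-\omega_B\end{pmatrix}.
\]
As in Corollary \ref{cor:reduce}, replace $P_0$ and $R_0$ by $\sqrt c$. Then $X$ and $Y$ are bounded on all harmonics. In addition, $X_{21},Y_{12}=O(t^2)$ on the low harmonic, and $X_{33},Y_{33}=O(t)$ on the others. By \eqref{eq:K}, the off-diagonal entries of $\mathbb K$ in its second row and in its third column are $O(t)$, and their common entry is $O(t^4)$.

Conjugate by $\diag(1,t^{-1},t)$ on the low harmonic and by $I$ on the others. Then $\mathbb K$ remains bounded, and the $(3,2)$ entry of $\hS(\bt)$ becomes bounded. All rows of the two-grid symbol except the first are now exponentially small in $\nu$, uniformly in $\bt$. By Lemma \ref{lem:perturb} with $n=1$, the factor $\rho_h(\nu)$ equals $\sup_{\bt}|(1-\gamma m)^\nu K_{11}|$ up to an exponentially small term. From \eqref{eq:Xexp},
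\begin{equation}\label{eq:K11}
K_{11}=1-c\left(1+\tfrac14t^2+\xi\right)^2+O(t^4)=\left(q-\tfrac12-\tfrac16\cos4\varphi\right)t^2+O(t^4).
\end{equation}
The limit follows from $\max_{x>0}x\ee^{-\gamma x}=1/(\ee\gamma)$. The stated pair has $q=\frac23-\frac16=\frac12$.
\end{proof}

\subsection{Larger coarsening factors}\label{sec:largek}

The grids are nested for every odd $k$. By \eqref{eq:crude}, $\lceil k^r\rceil$ sweeps with any $r>2$ reduce the high frequencies by a factor that decays faster than every power of $1/k$. Smoothing analysis therefore predicts rapid convergence. With unified transfers, this prediction can fail completely.

\begin{theorem}\label{thm:largek}
Fix a regular relaxation scheme and $r>2$. Let $k\to\infty$ through odd integers, with $\nu=\lceil k^r\rceil$.
\begin{enumerate}
\item For the unified bilinear pair $\widetilde P=\widetilde R=\chi_1^2\chi_2^2I$, we have $\rho_h(\nu)\to\infty$ if $r<8/3$, and $\rho_h(\nu)\to0$ if $r>8/3$.
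\item For the divergence-preserving pair $\widetilde P=\widetilde R=\diag(\chi_1^2\chi_2,\chi_1\chi_2^2,\chi_1\chi_2)$, we have $\rho_h(\nu)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, the constants are also independent of $k$. Note that Lemma \ref{lem:powers} and \eqref{eq:phase} do not involve $k$.

If $\alpha_j\ne0$, then $|\chi_j(\bt^\alpha)|\le\frac{kt/2}{k\sin(\pi/(2k))}\le kt/2$. Hence $\|X\|,\|Y\|\le Ck$ on every harmonic, and $\|\mathbb K\|$ is bounded by a power of $k$. By \eqref{eq:crude}, the rows of the high harmonics are bounded by a power of $k$ times $\exp(-\varepsilon\pi^2k^{r-2})$. Lemma \ref{lem:perturb} gives $\rho_h(\nu)=\sup_{\bt}\rho(F_\nu)+o(1)$.

On $T^{\rm L}$, we have $t\le t_0$ for large $k$, and
\[
\tfrac2\pi\le\chi_j\le1,\qquad \chi_j=1-\tfrac{k^2-1}{24}\theta_j^2+O(k^4t^4).
\]
So $X,Y=I+O(k^2t^2)$, which implies $K=O(k^2t^2)$ and $K_{23}=-X_{21}Y_{12}=O(k^4t^4)$.

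For the second pair, $X_{21}=Y_{12}=0$, and so $K_{13}=K_{21}=K_{23}=0$. These are the only entries enlarged by the scaling $D_1$. Thus $\|D_1F_\nu D_1^{-1}\|\le Ck^2t^2\ee^{-\varepsilon x}\le Ck^2/\nu\to0$.

For the first pair, the $(2,3)$ entry of $D_1KD_1^{-1}$ is $O(k^4t^3)$, and the others are $O(k^2t^{3/2})$. With $y=k^2\nu^{-3/4}$, this gives $\|D_1F_\nu D_1^{-1}\|\le C(y+y^2)$, which tends to zero if $r>8/3$.

If $r<8/3$, then $y\to\infty$. Take the frequencies \eqref{eq:phase} with $x_*=1$, $\varphi=\pi/8$ and $\vartheta=\pi/2$. Since $kt\to0$, they lie in $T^{\rm L}$, and \eqref{eq:X} gives $X_{21}=Y_{12}=-\frac{k^2t^2}{96}(1+o(1))$. It follows that
\[
y^{-2}D_1F_\nu D_1^{-1}\to-\frac{\sqrt{\beta/\gamma}}{96^2}\diag(\ee^{-\gamma},\ee^{-\delta}J)\,E_{23}=-\frac{\sqrt{\beta/\gamma}}{96^2}\,\ee^{-\delta}E_{33}.
\]
The limit has a nonzero eigenvalue, so $\rho(F_\nu)\to\infty$.
\end{proof}

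%=====================================================================
\section{Numerical values}\label{sec:values}

In this section, we evaluate our formulas for the parameters of \cite{He22}, where $\gamma=\frac{36}{47}$. No new multigrid experiments are reported. Table \ref{tab:local} lists the constants \eqref{eq:constants} and the parameter $\tau$ of \eqref{eq:optimal}.

\begin{table}[H]
\caption{Asymptotically optimal two-grid factors from Theorems \ref{thm:unified} and \ref{thm:separate}.}\label{tab:local}
\centering
\begin{tabular}{lccccc}
\hline
Method&$\beta$&$\delta$&$\tau$&Unified&Separate\\ \hline
$Q$-$\sigma$-Uzawa&$15/32$&$18/47$&$1/3$&$0.0425\,\nu^{-3/4}$&$0.1067\,\nu^{-1}$\\
$Q$-IBSR&$141/160$&$2709/3760$&$301/621$&$0.0410\,\nu^{-3/4}$&$0.0825\,\nu^{-1}$\\ \hline
\end{tabular}
\end{table}

The constant $C_{\rm uni}$ is small. The expressions in the last two columns cross near $\nu=40$ for $Q$-$\sigma$-Uzawa and near $\nu=16$ for $Q$-IBSR. For the pair $(P_{25},P_{25}^T/9)$, formulas \eqref{eq:rays} and \eqref{eq:K11} also give an eigenvalue asymptotic to $1/(\ee\gamma\nu)\approx0.48/\nu$ on the ray $\varphi=\pi/4$. This expression exceeds $C_{\rm uni}\nu^{-3/4}$ until $\nu$ is of order $10^4$. The exponent $3/4$ should therefore not be expected to show in experiments with a few sweeps. It describes what remains when unified stencils are tuned as well as possible.

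Table \ref{tab:BSR} compares Theorem \ref{thm:BSR} with the LFA results for exact $Q$-BSR in \cite[Tables 1--4]{He22}. For $R_9$, $R_{9b}$ and $P_{25}^T/9$, the limits have the same ordering and roughly the same size as the values at $\nu=4$. For injection, the value at $\nu=4$ is still far from the limit.

\begin{table}[H]
\caption{Exact $Q$-BSR with interpolation $P_{25}$.}\label{tab:BSR}
\centering
\begin{tabular}{lccccc}
\hline
Restriction&$R_1$&$R_9$&$R_{9b}$&$P_{25}^T/9$&$1+|s|^2/6$\\ \hline
$q$&$2/3$&$1$&$11/12$&$4/3$&$1/2$\\
$\lim\nu\rho_h(\nu)$&0.160&0.320&0.280&0.480&0.080\\
$4\rho_h(4)$ from \cite{He22}&0.392&0.292&0.208&0.396&--\\ \hline
\end{tabular}
\end{table}

%=====================================================================
\section{Conclusion}\label{sec:concl}

We have studied the choice of grid-transfer operators for the two-dimensional MAC scheme with coarsening by three and a directly discretized coarse-grid operator. Unified transfers do not preserve the discrete divergence, and local relaxation amplifies the resulting error. For $Q$-$\sigma$-Uzawa and $Q$-IBSR, the best two-grid factor over unified pairs with uniformly bounded symbols is asymptotic to $C_{\rm uni}\nu^{-3/4}$. Separate stencils of the same width as bilinear interpolation give $C_{\rm sep}\nu^{-1}$, the optimum over admissible pairs. For large odd coarsening factors, the same mechanism can make the method with unified bilinear transfers diverge even though the smoothing factor tends to zero.

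Our analysis concerns two grids, fixed relaxation parameters and an infinite mesh. It does not cover Galerkin coarse-grid operators, boundary conditions or V-cycles, and it leaves open the best transfers for a given small number of sweeps.

%=====================================================================
\section*{Appendix}

We prove Lemma \ref{lem:cubic}. The notation introduced here is local to the Appendix. We use the Schur-Cohn reduction \cite[Section 6.8]{Henrici}: if a monic polynomial $f$ of degree $n$ has all its roots in the open unit disc, and $f^*(z)=z^n\overline{f(1/\bar z)}$, then $(f-f(0)f^*)/z$ has degree $n-1$ and also has all its roots in that disc.

\begin{proof}
The case $d=0$ is immediate. Otherwise, we rescale $z$ by a complex factor. It then suffices to show that $|w|\le1$ whenever $d>0$ and all roots lie in the open unit disc.

Let $x=ad$, $y=bd$ and $p=xy^2$. The polynomial is $z^3-xz^2+(y^2-w)z-p$. As $p$ is the product of the roots, and $a\le b\le\sqrt{\ee}\,a$,
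\begin{equation}\label{eq:range}
0<p<1,\qquad x^3\le p\le\ee x^3 .
\end{equation}
In particular, $x<1$. Define $v=v_1+iv_2$ by $y^2-w=px+(1-p^2)v$. One reduction gives the quadratic $z^2-(x-p\bar v)z+v$. A second gives
\[
|x-p\bar v-v(x-pv)|<1-|v|^2 .
\]
Replacing the modulus by the real part, we get
\[
(1+p)v_1^2+(1-p)v_2^2-(x+p)v_1<1-x .
\]
Put $\Delta=(x-p)/2$. Completing the square shows that $w$ lies inside the ellipse whose center, horizontal semi-axis and vertical semi-axis are
\[
w_0=y^2-\frac{x+p}{2}-p\Delta,\qquad H=(1-p)(1-\Delta),\qquad V=\sqrt{1-p^2}\,(1-\Delta)>H .
\]

Suppose first that $w_0\le0$. Then
\[
|w|\le V-w_0\le1-\Delta-w_0=1-y^2(1-x-x\Delta).
\]
By \eqref{eq:range}, $x\Delta\le\frac12x^2(1-x^2)\le1-x$. Hence $|w|\le1$.

Now let $w_0>0$. On the boundary of the ellipse, $w=w_0+H\cos\vartheta+iV\sin\vartheta$, and $|w|^2$ is a concave quadratic in $\cos\vartheta$. Maximizing it gives
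\[
|w|^2\le V^2+\frac{w_0^2V^2}{V^2-H^2}=V^2+\frac{1+p}{2p}\,w_0^2 .
\]
Consequently, if $w_0\le\sqrt{2g}\,p(1-\Delta)$ for some $g>0$, then
\begin{equation}\label{eq:final}
|w|^2\le(1-\Delta)^2\big(1+gp-(1-g)p^2\big)\le\exp\big(p^{1/3}\Phi_g(p)-x\big),
\end{equation}
where $\Phi_g(p)=p^{2/3}\big(1+g-(1-g)p\big)$. By \eqref{eq:range}, $x\ge\ee^{-1/3}p^{1/3}>0.716\,p^{1/3}$. Thus $|w|\le1$ whenever $\Phi_g(p)\le0.716$. For $0<g<1$, the function $\Phi_g$ increases up to $p=\frac{2(1+g)}{5(1-g)}$ and decreases afterwards. We distinguish two cases.

Case 1: $\Delta\ge0$. The inequality of arithmetic and geometric means and \eqref{eq:range} give
\[
y^2-\frac x2=\frac px-\frac x2\le\frac{p^2}{2x^3}\le\frac{\ee p}{2}.
\]
Hence $w_0\le p\big(\frac{\ee-1}{2}-\Delta\big)\le0.86\,p(1-\Delta)$, and we may take $g=0.37$. If $p\ge0.6$, the middle expression in \eqref{eq:final} is at most $1$. If $p\le0.6$, then $\Phi_g(p)\le\Phi_g(0.6)<0.706$.

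Case 2: $\Delta<0$. Then $y>1$, so $1/x<\sqrt{\ee}$. Also, \eqref{eq:range} gives $x/p>\ee^{-1/3}$, and therefore $|\Delta|=\frac p2(1-x/p)<0.142$. It follows that
\[
\frac{w_0}{p}=\frac1x-\frac12\Big(1+\frac xp\Big)+|\Delta|\le0.791+|\Delta|\le0.82\,(1-\Delta).
\]
We may take $g=0.34$, and then $\Phi_g(p)\le\Phi_g(\frac{134}{165})<0.701$.

In both cases $|w|\le1$, and the lemma is proved.
\end{proof}

\end{document}
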